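# Smooth and adaptive regression in metric spaces with optimal evaluation time

Claude

*Autonomous unpublished manuscript*

## Abstract

On a metric space of Assouad dimension $d$, known regressors attain the risk $n^{-2/(2+d)}$ and evaluate in time $2^{O(d)}\log n$. We show that evaluation time is governed by a different quantity, the size $m$ of the largest nearly equilateral subset of the space. We give a smooth regressor that attains the same rate, knows neither $d$ nor $m$, and evaluates at every point in time $O\big(\frac{m}{\log m}\log n\big)$, with no hidden dependence on dimension. In Euclidean and $\ell_1$ spaces the coefficient of $\log n$ is then at most linear in the dimension. We prove a matching lower bound for each pair $(m,d)$. In terms of $d$ alone, the optimal time is $\Theta(4^d d^{-1}\log n)$.

## 1 Introduction

Dimension affects a nonparametric regressor twice: it slows convergence, and it makes each prediction more expensive. Kpotufe [1] addressed both effects on a general metric space. His regressor is smooth, has a risk bound of order $n^{-2/(2+d)}+\sqrt{\log n/n}$, where $d$ is the Assouad dimension, and evaluates in time $2^{O(d)}\log n$.

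Later work obtained adaptivity to local dimension and smoothness [2, 3], tradeoffs between time and accuracy [4], and regressors based on Lipschitz extension [5, 6]. To our knowledge, all logarithmic evaluation bounds for general metrics retain the factor $2^{O(d)}$. The factor comes from proximity search, where it appears both in the classical structures [7, 8, 9] and in recent ones [10, 11]. Approximate search does take time $2^{\Omega(d)}\log n$ on some spaces (see [7, 11]). This leaves open which spaces make *regression* expensive, and how expensive it is.

We show that the obstacle is a large set of points at nearly equal distances from each other. If such sets have at most $m$ points, a smooth and rate-optimal regressor can be evaluated in time $O(\frac{m}{\log m}\log n)$, and this bound is the best possible. Always $m\le 4^d$, but $m$ can be as small as $O(d)$.

The regressor rests on two observations. First, a set that cannot be split well by the distance to any one of its points contains a large nearly equilateral subset, and the distances to that subset split it very well. This yields a shallow tree. The tree locates a query only coarsely, but the loss is of lower order in the risk, because the nearest sample point is typically much closer than the bandwidth. Second, smoothness does not require visiting all of the exponentially many cells near a query. Three root-to-leaf paths with independent random thresholds suffice.

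Several ingredients are borrowed. Splitting at a median distance comes from vantage point trees [12]. Ring separators, and the fact that a ring separating a query from its nearest neighbor has its center near the query, come from [7, 8]. Our choice of ring, with its $\log\log$ loss, follows Indyk [13]. Saving a logarithmic factor by asking a batch of questions is familiar from exact learning [14]. The bias–variance and hold-out calculations are standard [15]. In particular, we claim no novelty for removing the term $\sqrt{\log n/n}$.

Section 2 states the results, and sections 3 to 5 prove them.

## 2 Detailed overview of results

The sample $(\mathbf X,\mathbf Y)=\{(X_i,Y_i)\}_1^n$ is i.i.d. Inputs have law $\mu$ on a metric space $(\mathcal X,\rho)$, and outputs lie in a subset $\mathcal Y$ of a Euclidean space. The diameters $\Delta_{\mathcal X}$ and $\Delta_{\mathcal Y}$ are positive and finite. Balls are closed, and $\log$ is in base 2.

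**Assouad dimension:** As in [1], $d$ is the least number such that each ball of $\mathcal X$ is covered by at most $2^d$ balls of half the radius.

**Equilateral number:** Let $0<\epsilon\le1/2$. A set is *$\epsilon$-equilateral* if its nonzero distances are within a factor $1+\epsilon$ of each other. Let $m=m_\epsilon$ be the largest size of such a subset of $\mathcal X$. Then
$$2\le m\le 4^d.$$
Indeed, an $\epsilon$-equilateral set of diameter $u$ is covered by $4^d$ balls of radius $u/4$, and each of these holds at most one of its points.

*Examples:* In each of the following, $d$ can be of order $D$.

(i) If $\epsilon\le 1/(20\sqrt D)$ and $\mathcal X$ embeds in Euclidean $\mathbb R^D$ with distortion $1+\epsilon$, then $m\le 2D$. This is a standard rank argument. Otherwise there are $z_0,\dots,z_{2D}\in\mathbb R^D$ with squared distances in $[1,1+\epsilon']$, where $\epsilon'=(1+\epsilon)^4-1<1/(4\sqrt D)$. The Gram matrix of the $2D$ vectors $z_i-z_0$ is $\frac12(I+\mathbf 1\mathbf 1^\top)+E$ with $|E_{ij}|\le\epsilon'$. Its kernel has dimension at least $D$, so $E$ has $D$ eigenvalues at most $-1/2$. This gives the contradiction $D/4\le\|E\|_F^2\le4D^2\epsilon'^2<D/4$.

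(ii) Exactly equilateral subsets of $\ell_1^D$ have $O(D\log D)$ points [16]. By compactness, $m=O(D\log D)$ for $\mathcal X\subset\ell_1^D$ once $\epsilon$ is small enough in terms of $D$.

(iii) In a compact $D$-dimensional Riemannian manifold, or a compact $D$-dimensional $C^1$ submanifold of Euclidean space, (i) applies to all subsets of small enough diameter.

**Regression function and risk:** The function $f(x)=\mathbb E[Y|X=x]$ is $\lambda$-Lipschitz. The excess risk of $g$ is $\|g-f\|^2=\mathbb E_X\|g(X)-f(X)\|^2$.

**Cost model:** The learner sees only distances between sample points, and from the query to sample points. A distance, a kernel value, or an arithmetic operation on numbers or outputs costs one unit. The learner knows $\Delta_{\mathcal X}$, but not $d$, $m$, $\lambda$ or $\Delta_{\mathcal Y}$. Its parameters are $\epsilon$ and a storage exponent $\gamma\in(1,2]$. Throughout, $C$ denotes constants that depend *only on $\gamma$*.

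### 2.1 Algorithm overview

**Ring trees:** A *test* $(p,a,b)$, with pivot $p\in\mathbf X$ and $0<a<b$, splits a set $V$ into two possibly overlapping children:
$$\text{inner: }\{z\in V:\rho(p,z)\le b\},\qquad \text{outer: }\{z\in V:\rho(p,z)>a\}.$$
A *ring tree* starts from the set of distinct sample points and applies tests until all sets are singletons. An internal node $v$ has the test $(p_v,a_v,b_v)$. At a leaf, $p_v$ is its point and $b_v=0$.

Let $L$ be the largest number of nodes on a root-to-leaf path. The *margin* $\eta$ is the minimum of $(b_v-a_v)/(3b_v)$ over internal nodes, or $1/3$ if there are none. Section 4 builds the tree from $\mathbf X$ alone.

**Admissible kernels:** $K:\mathbb R\to[0,1]$ is Lipschitz, equal to 1 on $(-\infty,1/2]$, and equal to 0 on $[1,\infty)$. It may be $C^\infty$.

**Gates:** For each internal node $v$ and each $j\in\{1,2,3\}$, draw an independent threshold $\tau_{j,v}$ uniformly from the middle third of $[a_v,b_v]$. *Path $j$* of a query $x$ starts at the root. At $v$ it takes the inner child if $\rho(x,p_v)\le\tau_{j,v}$, and the outer child otherwise.

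Given a bandwidth $h$, put $w=\eta h/(2L)$. The $j$-th *gates* on the inner and outer edges of $v$ are, respectively,
$$1-K\Big(\frac{\tau_{j,v}-\rho(x,p_v)}{w}\Big)\qquad\text{and}\qquad 1-K\Big(\frac{\rho(x,p_v)-\tau_{j,v}}{w}\Big).$$
If $\tau_{j,v}\le w$, we replace the inner gate by 0. Every gate is then constant near $p_v$.

**Regressors:** Let $h_v$ be the least number of the form $2^ih$, $i\in\mathbb N$, with $h_v\ge2(b_v+h)$. Let $\bar Y_v$ be the average output over $B(p_v,2h_v)$, and let $\bar Y$ be the average of all outputs. For a pair $e=(j,v)$, put $\bar Y_e=\bar Y_v$ and
$$A_e(x)=K\big(\rho(x,p_v)/h_v\big)\cdot\big(\text{product of the $j$-th gates from the root to }v\big).$$
Order the pairs by increasing $h_v$, breaking ties by $j$, then by depth, then arbitrarily. Define
$$f_{n,h}(x)=\sum_e A_e(x)\prod_{e'<e}\big(1-A_{e'}(x)\big)\,\bar Y_e+\prod_e\big(1-A_e(x)\big)\,\bar Y.\tag{1}$$
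This is a convex combination of local averages in which smaller balls have priority.

**Selecting the final regressor:** Let $H=\{4\Delta_{\mathcal X}/2^i:0\le i\le\lceil\log n\rceil\}$. As in [1], choose $h_o\in H$ to minimize the empirical squared error on a second sample of size $n$, and return $f_{n,h_o}$.

### 2.2 Computational and prediction performance

Write
$$\psi_n=\Big(\frac{\lambda\Delta_{\mathcal X}}{\Delta_{\mathcal Y}}\Big)^{2d/(2+d)}n^{-2/(2+d)},\qquad \kappa=\frac{\log\log(4m)}{\epsilon},\qquad T=\frac{m}{\log m}\log n .$$
The leading term in Theorem 1 of [1] is $\Delta_{\mathcal Y}^2\psi_n$ times a constant depending on $d$ and the kernel.

**Theorem 1.** *Let $n\ge\max\Big(9,\big(\frac{\Delta_{\mathcal Y}}{\lambda\Delta_{\mathcal X}}\big)^2,\big(\frac{\lambda\Delta_{\mathcal X}}{\Delta_{\mathcal Y}}\big)^2\Big)$.*

*(a) In expectation over the samples and thresholds,*
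$$\mathbb E\|f_{n,h_o}-f\|^2\le C\Delta_{\mathcal Y}^2\,\psi_n\Big(1+\kappa^2\psi_n^{2/(2+d)}\Big)+C\Delta_{\mathcal Y}^2\frac{\log\log n}{n}.$$

*(b) For all samples, thresholds and queries $x$, the value $f_{n,h_o}(x)$ is computed in time $CT$, from a structure of size $Cn^\gamma$ built in polynomial time. If $\epsilon$-equilateral sets of diameter at most $r_0>0$ have at most $m_0\ge2$ points, the time is also at most $C\frac{m_0}{\log m_0}\log n+C'$, where $C'$ depends only on $\mathcal X$, $\epsilon$ and $r_0$.*

*(c) $f_{n,h_o}$ is a polynomial in functions $\phi(\rho(\cdot,X_i))$, where each $\phi$ is as smooth as $K$ and constant near 0. On Euclidean space it is therefore $C^k$ whenever $K$ is. On any metric space, its Lipschitz constant is at most $C\,\mathrm{Lip}(K)\,\kappa T^3\Delta_{\mathcal Y}/h_o$.*

The risk never exceeds $\Delta_{\mathcal Y}^2$, so only $\psi_n\le1$ is of interest. The bracket in (a) is then at most $1+\kappa^2$, and it tends to 1 as $n\to\infty$. With $\epsilon=1/2$ we recover the guarantees of [1] on every space, with a risk constant $O(\log^2(2d))$ and time $O(4^dd^{-1}\log n)$.

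With smaller $\epsilon$, the coefficient of $\log n$ is $O(D/\log D)$ in examples (i) and (iii), and $O(D)$ in example (ii). The bound of [1] is $2^{O(D)}$ in all three. For (i) and (ii), the choice $\epsilon=1/\log n$ achieves this for large $n$ without knowledge of $D$, and the bracket in (a) still tends to 1. The price relative to net-based structures is the storage $n^\gamma$, where $\gamma$ can be fixed as close to 1 as desired.

The time bound is optimal, even for procedures that know $\mu$ and $f$ and need not be smooth.

**Theorem 2.** *Let $d\ge2$ and $2\le m\le4^d$ be integers. There are*

- *a space $\mathcal X$ of diameter 1 and Assouad dimension at most $d$, with $m_\epsilon\le m$ for all $\epsilon\le1/(2d)$,*
- *a distribution $\mu$ on $\mathcal X$, and a 1-Lipschitz function $f:\mathcal X\to[-\frac12,\frac12]$,*

*with the following property. Suppose a randomized procedure accesses $X\sim\mu$ only through its distances to points in the support of $\mu$, and predicts $f(X)$ with mean squared error at most $\alpha\in(0,2^{-9}]$. Then its expected number of distance evaluations is at least*
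$$c\,\frac{m}{\log m}\,d\log\frac1\alpha,$$
*where $c>0$ is an absolute constant.*

For $\alpha=O(n^{-2/(2+d)})$ and large $n$, this is $\Omega(T)$. Taking $m=4^d$ shows that the optimal evaluation time over spaces of Assouad dimension at most $d$ is $\Theta(4^dd^{-1}\log n)$.

Theorem 1(a) follows from Corollary 1 and the margin bound of Lemma 5. Parts (b) and (c) follow from Lemmas 5 and 6. Theorem 2 is proved in section 5.

## 3 Risk analysis

This section applies to any ring tree built from $\mathbf X$. The difficulty is that a query close to a threshold is stopped by a gate, and may then have to use an average over a large ball. We first show that this rarely happens on all three paths.

**Lemma 1** (Scale reached at $x$). *Fix $\mathbf X$, $h$, and $x$ with $t\doteq\rho(x,\mathbf X)\le h$. Then $\beta\doteq\min\{b_v:A_{j,v}(x)=1\text{ for some }j\}$ is well defined, and its expectation over the thresholds satisfies*
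$$\mathbb E\beta^2\le t^2/\eta^2+3h^2.$$

*Proof.* Let $z$ be a sample point nearest to $x$. Follow path $j$ to the first node $v=v_j$ where one of the following holds:

1. $v$ is a leaf;
2. $|\rho(x,p_v)-\tau_{j,v}|\le w$;
3. the child taken by $x$ does not contain $z$.

The set at $v$ contains $z$, and all gates leading to $v$ equal 1. We claim that $\rho(x,p_v)\le b_v+h$. In case 1 this holds because $p_v=z$, and in case 2 because $w\le h$.

In case 3 there are two possibilities. Either $\rho(x,p_v)\le\tau_{j,v}$ and $\rho(z,p_v)>b_v$, or $\rho(x,p_v)>\tau_{j,v}$ and $\rho(z,p_v)\le a_v$. Both give $\rho(x,p_v)\le b_v+t$. Both also give
$$t>(b_v-a_v)/3\ge\eta b_v.\tag{2}$$
So in all cases $\rho(x,p_v)\le h_v/2$, and $A_{j,v}(x)=1$.

Let $u\ge u_0\doteq\max(h,t/\eta)$. By (2), $b_{v_j}>u$ is possible only in case 2. Whether path $j$ visits a node depends only on the thresholds of its strict ancestors. The node's own threshold is uniform on an interval of length at least $\eta b_v$. Hence
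$$\mathbb P(b_{v_j}>u)\le\sum_{v:\,b_v>u}\mathbb P(\text{path $j$ visits }v)\,\frac{2w}{\eta b_v}\le\frac{2wL}{\eta u}=\frac hu .$$
The three paths are independent, so $\mathbb P(\beta>u)\le(h/u)^3$. Therefore
$$\mathbb E\beta^2\le u_0^2+\int_{u_0}^\infty2u\,(h/u)^3\,du\le u_0^2+2h^2.\qquad\square$$

**Lemma 2** (Bias and variance at $x$). *In the setting of Lemma 1, let $N\ge1$ be the number of indices $i$ with $X_i\in B(x,h)$. In expectation over $\mathbf Y$ and the thresholds,*
$$\mathbb E\|f_{n,h}(x)-f(x)\|^2\le\frac{\Delta_{\mathcal Y}^2}{N}+288\lambda^2\Big(\frac{t^2}{\eta^2}+4h^2\Big).$$

*Proof.* Fix the thresholds. In (1), every term after a pair with $A_e(x)=1$ has weight zero, and this includes $\bar Y$. So each $\bar Y_v$ with positive weight has $h_v\le4(\beta+h)$. It also has $\rho(x,p_v)<h_v$, and hence
$$B(x,h)\subset B(p_v,2h_v)\subset B\big(x,12(\beta+h)\big).$$
Write $f_{n,h}(x)=\sum_i\omega_iY_i$, with convex weights $\omega_i$ that do not depend on $\mathbf Y$. The first inclusion gives $\omega_i\le1/N$, so the variance is at most $\Delta_{\mathcal Y}^2\sum_i\omega_i^2\le\Delta_{\mathcal Y}^2/N$. By the second inclusion, the squared bias is at most $144\lambda^2(\beta+h)^2\le288\lambda^2(\beta^2+h^2)$. Now apply Lemma 1. $\square$

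**Lemma 3** (Integrated excess risk). *Let $0<h\le4\Delta_{\mathcal X}$ and $\nu_h\doteq(4\Delta_{\mathcal X}/h)^d/n$. Then*
$$\mathbb E\|f_{n,h}-f\|^2\le3\Delta_{\mathcal Y}^2\nu_h+1152\,\lambda^2h^2\Big(1+\eta^{-2}\nu_h^{2/(2+d)}\Big).$$

*Proof.* For $0<u\le4\Delta_{\mathcal X}$, repeated halving covers $\mathcal X$ by at most $(4\Delta_{\mathcal X}/u)^d$ balls of radius at most $u/2$. If $x$ lies in one of these balls, $B(x,u)$ contains that ball. Summing over the cover gives
$$\mathbb E_X\frac1{n\mu(B(X,u))}\le\nu_u.\tag{3}$$
Let $t=\rho(X,\mathbf X)$. Since $(1-q)^n\le1/(nq)$ for $q\in(0,1]$, (3) implies $\mathbb P(t>u)\le\nu_u$. This bound is trivial for $u>4\Delta_{\mathcal X}$, so it holds for all $u>0$.

Both $f_{n,h}(X)$ and $f(X)$ lie almost surely in the closed convex hull of $\mathcal Y$. The event $t>h$ therefore contributes at most $\Delta_{\mathcal Y}^2\nu_h$.

On the event $t\le h$ we use Lemma 2. A binomial $N$ with parameters $(n,q)$ satisfies $\mathbb E[\mathbb 1_{\{N>0\}}/N]\le2/(nq)$ [15, Lemma 4.1]. By (3), the variance term contributes at most $2\Delta_{\mathcal Y}^2\nu_h$. For the bias term, take $u=h\nu_h^{1/(2+d)}$ to get
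$$\mathbb E\big[t^2\mathbb 1_{\{t\le h\}}\big]\le u^2+h^2\nu_u=2h^2\nu_h^{2/(2+d)}.$$
Adding the contributions proves the lemma. $\square$

**Corollary 1.** *For $n$ as in Theorem 1,*
$$\mathbb E\|f_{n,h_o}-f\|^2\le C\Delta_{\mathcal Y}^2\psi_n\Big(1+\eta^{-2}\psi_n^{2/(2+d)}\Big)+\frac{16\Delta_{\mathcal Y}^2\ln|H|}{n}.$$

*Proof.* Let $h_*=\Delta_{\mathcal X}\big(\Delta_{\mathcal Y}^2/(\lambda^2\Delta_{\mathcal X}^2n)\big)^{1/(2+d)}$. The condition on $n$ places $h_*$ in $[\Delta_{\mathcal X}/n,\Delta_{\mathcal X}]$, so some $h\in H$ lies in $[4h_*,8h_*]$. This $h$ has $\nu_h\le\psi_n$ and $\lambda^2h^2\le64\Delta_{\mathcal Y}^2\psi_n$. By Lemma 3, its expected risk is bounded by the first term of the claim.

It remains to compare $h_o$ with the best bandwidth. Condition on the first sample and the thresholds, and put
$$Z_h=\|f_{n,h}(X)-Y\|^2-\|f(X)-Y\|^2,\qquad R_h=\mathbb EZ_h=\|f_{n,h}-f\|^2.$$
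Then $|Z_h|\le\Delta_{\mathcal Y}^2$ and $\mathbb EZ_h^2\le4\Delta_{\mathcal Y}^2R_h$. Let $\zeta=1/(8\Delta_{\mathcal Y}^2)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-\zeta Z_h}\le e^{-\zeta R_h/2}$.

Let $\bar Z_h$ be the average of $Z_h$ over the second sample. Then $\mathbb E\exp\big(n\zeta(R_h/2-\bar Z_h)\big)\le1$, and Jensen's inequality yields
$$\mathbb E\max_{h\in H}\big(R_h/2-\bar Z_h\big)\le\frac{\ln|H|}{n\zeta}.$$
Since $h_o$ minimizes $\bar Z_h$, we obtain $\mathbb ER_{h_o}\le2\min_hR_h+16\Delta_{\mathcal Y}^2\ln|H|/n$. Averaging over the conditioning finishes the proof. $\square$

## 4 Fast evaluation

We now build a ring tree of depth $O(T)$ and margin $\Omega(1/\kappa)$. Put $\theta=(1+\epsilon)^{1/14}$.

### 4.1 Median shells

The *median* of $N$ numbers will mean the $(\lfloor N/2\rfloor+1)$-th smallest. At most half of the numbers lie strictly below it, and fewer than half lie strictly above it.

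Let $V$ be a set of at least two distinct sample points. For $p\in V$, let $r_p>0$ be the median of the distances $\rho(p,z)$, $z\in V$. Let $r$ be the median of the numbers $r_p$. Define
$$S_p=\{z\in V:\theta^{-2}r_p<\rho(p,z)\le\theta^2r_p\},\qquad\delta=\max_{p\in V}\frac{|V\setminus S_p|}{|V|},$$
$$P=\{p\in V:\theta^{-4}r\le r_p\le\theta^4r\}.$$
Note that $P\neq\emptyset$, and that $\delta\ge1/|V|$ because $p\notin S_p$. When $\delta$ is small, almost all of the shells $S_p$ have nearly the same radius.

**Lemma 4.** $|V\setminus P|\le4\delta|V|$.

*Proof.* Call an ordered pair $(p,z)$ bad if $z\notin S_p$. There are at most $\delta|V|^2$ bad pairs.

Suppose $r_p>\theta^4r$ and $r_q\le r$. The intervals defining $S_p$ and $S_q$ are disjoint, so $(p,q)$ or $(q,p)$ is bad. Different choices of $p,q$ give different bad pairs, and there are at least $|V|/2$ choices of $q$. So there are at most $2\delta|V|$ choices of $p$. The same count applies to $r_p<\theta^{-4}r$ and $r_q\ge r$. $\square$

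### 4.2 Data structure

A *round* applies tests to $V$ and outputs smaller sets that cover $V$. We recurse on each output with at least two points. There are two kinds of round.

**Sweep:** Start with $W=V$. While $W\cap P\ne\emptyset$, pick $p\in W\cap P$ and do the following.

1. Apply $(p,\theta^{-3}r_p,\theta^{-2}r_p)$ to $W$. Output the inner child, and let $W$ be the outer child.
2. Apply $(p,\theta^2r_p,\theta^3r_p)$ to $W$. Output the outer child, and let $W$ be the inner child.

Finally output $W$. Empty outputs are discarded. A test with an empty child is left out of the tree, since its other child is the whole set.

Let $s\ge1$ be the number of pivots. Each pivot removes itself from $W$, and its distance to each later pivot lies in $[\theta^{-7}r,\theta^7r]$. The pivots are therefore $\epsilon$-equilateral, and
$$s\le m.\tag{4}$$
The outputs of steps 1 and 2 are disjoint from $S_p$, and the last output is disjoint from $P$. So there are at most $2s+1$ outputs, each of size at most $4\delta|V|$ by Lemma 4. We keep the sweep if
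$$(2s+1)(4\delta)^\gamma\le1.\tag{5}$$
Otherwise we discard it and make a cut.

**Cut:** Let $p$ attain the maximum defining $\delta$. Let $k$ be the least positive integer with $\gamma^k\ge\log(2/\delta)$. Define radii $t_i$ and fractions $u_i$, for $0\le i\le k$, as follows.

- If at least $\delta|V|/2$ points have $\rho(p,z)\le\theta^{-2}r_p$, let $t_i=\theta^{-2+i/k}r_p$, and let $u_i$ be the fraction of $V$ with $\rho(p,z)\le t_i$.
- Otherwise at least $\delta|V|/2$ points have $\rho(p,z)>\theta^2r_p$. Let $t_i=\theta^{1-i/k}r_p$, and let $u_i$ be the fraction of $V$ with $\rho(p,z)>t_i$.

In both cases $\delta/2\le u_0\le\dots\le u_k\le1/2$. Some $i<k$ has $u_{i+1}^\gamma\le u_i$, since otherwise $u_0<2^{-\gamma^k}\le\delta/2$. Apply the single test with pivot $p$ whose two radii are $t_i$ and $t_{i+1}$, and output both children. Their sizes are $u_{i+1}|V|$ and $(1-u_i)|V|$, and both are at most $(1-\delta/2)|V|$.

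**Lemma 5** (Size, margin and depth). *The tree has fewer than $2n^\gamma$ nodes and is built in polynomial time. It satisfies $1/\eta\le C\kappa$ and $L\le CT$. Under the additional hypothesis of Theorem 1(b), $L\le C\frac{m_0}{\log m_0}\log n+C'$.*

*Proof. Size.* The outputs $V'$ of a round are strictly smaller than $V$, and they satisfy $\sum|V'|^\gamma\le|V|^\gamma$. For a sweep this follows from (5). For a cut it follows from $u_{i+1}^\gamma+(1-u_i)^\gamma\le u_i+(1-u_i)$. By induction there are at most $n^\gamma$ leaves. Every internal node has two children, so there are fewer than $2n^\gamma$ nodes. Each round creates a node and takes polynomial time.

*Margin.* A cut is made only when (5) fails, that is, when
$$\delta>\tfrac14(2s+1)^{-1/\gamma}.\tag{6}$$
By (4), we then have $2/\delta\le24m$, so $k\le C\log\log(4m)$. The test of a cut has $b/a=\theta^{1/k}$, and the tests of a sweep have $b/a=\theta$. Hence $1/\eta\le C\kappa$.

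*Depth.* Follow $\ln|V|$ along a root-to-leaf path. A sweep uses at most $2s$ tests, and by (5) it lowers $\ln|V|$ by at least $\frac12\ln(2s+1)$. A cut uses one test, and by (6) it lowers $\ln|V|$ by at least $\delta/2\ge\frac18(2s+1)^{-1/\gamma}$. The number of tests per unit of decrease is thus at most
$$\max\Big\{\frac{4s}{\ln(2s+1)},\ 8(2s+1)^{1/\gamma}\Big\}\le C\frac m{\log m},\tag{7}$$
by (4) and $\gamma>1$. The total decrease is at most $\ln n$, so $L\le CT$.

*Small scales.* Call a round *coarse* if $\theta^7r>r_0$. All other rounds have $s\le m_0$, so (7) holds for them with $m_0$ in place of $m$. A coarse round uses at most $2m$ tests. It therefore suffices to bound the number of coarse rounds on a path independently of $n$.

Every $p\in V$ has $r_p\ge r/2$. Indeed, $B(p,r_p)$ contains more than half of $V$, and each of these points $q$ has $r_q\le2r_p$.

Let $(p,a,b)$ be the first test of a coarse round. Then $a\ge\theta^{-3}r_p\ge r_0/3$. Moreover, $V$ contains a point $y$ with $\rho(p,y)\ge\theta b$. For the second kind of cut, take a point beyond $\theta^2r_p$; in the other cases, take a point at distance $r_p$. The outer child is at distance at least $a$ from $p$, and the inner child is at distance at least $(\theta-1)b$ from $y$.

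So for each output of the round, some point of $V$ is at distance at least $(\theta-1)r_0/3$ from that output. Along a path the sets are nested, so the points obtained from successive coarse rounds are $(\theta-1)r_0/3$-separated. Their number is at most the corresponding packing number of $\mathcal X$, which is finite. $\square$

### 4.3 Evaluation

Each node stores its pivot, its thresholds, $h_v$, the integer $\log(h_v/h)$, and $\bar Y_v$.

---

**Procedure** `evaluate`$(x,h)$

1. For $j=1,2,3$, descend path $j$ while maintaining the product of its gates. At each node $v$, append $(A_{j,v}(x),\bar Y_v)$ to bucket number $\log(h_v/h)$.
2. Set $y\leftarrow0$ and $g\leftarrow1$.
3. Read the buckets in increasing order. For each entry $(A,\bar Y_v)$, set $y\leftarrow y+gA\bar Y_v$ and then $g\leftarrow g(1-A)$.
4. Return $y+g\bar Y$.

---

**Lemma 6.** *For $h\in H$, the procedure returns $f_{n,h}(x)$ in time $O(L+\log n)$. The function $f_{n,h}$ has the form stated in Theorem 1(c), and its Lipschitz constant is at most $12\,\mathrm{Lip}(K)L^3\Delta_{\mathcal Y}/(\eta h)$.*

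*Proof. Correctness and runtime.* At each internal node of path $j$, the gate to the child not taken is zero. So $A_{j,v}(x)=0$ for all $v$ off that path, and these pairs have no effect on (1). The procedure handles the remaining pairs, at most $3L$ of them, in the prescribed order. Since $b_v\le2\Delta_{\mathcal X}$ and $h\ge2\Delta_{\mathcal X}/n$, there are $O(\log n)$ buckets.

*Smoothness.* Formula (1) is a polynomial in gates and kernel values, each of which has the required form. Each $A_e$ is a product of at most $L$ factors that take values in $[0,1]$ and are $(\mathrm{Lip}(K)/w)$-Lipschitz. So $A_e$ is $(L\,\mathrm{Lip}(K)/w)$-Lipschitz.

Regard (1) as a function of variables $A_e\in[0,1]$. It is affine in each variable and takes values in the convex hull of $\mathcal Y$. Changing one variable by $u$ therefore changes its value by at most $|u|\Delta_{\mathcal Y}$. For two queries $x,x'$, at most $6L$ variables are nonzero at either one. Hence
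$$\|f_{n,h}(x)-f_{n,h}(x')\|\le6L^2\,\mathrm{Lip}(K)\,\Delta_{\mathcal Y}\,\rho(x,x')/w.$$
Substituting $w=\eta h/(2L)$ gives the claim. $\square$

## 5 Lower bound on evaluation time

Tree metrics are the usual hard instances for search by distances. Let $\Omega_{M,\ell}=\{1,\dots,M\}^{\mathbb N}$, where two sequences that first differ at digit $j$ are at distance $4^{-(j-1)/\ell}$. A *cylinder of depth $j$* is the set of sequences with given first $j$ digits. To reach $M$ of order $4^d$, we add points that serve as centers of covering balls but carry no probability.

**Lemma 7.** *For $d$ and $m$ as in Theorem 2, some space with the geometric properties stated there contains $\Omega_{M,\ell}$, with an even $M\ge m/4$ and an integer $\ell\ge d/\log m$.*

*Proof. Case $m\le2^d$.* Take $\mathcal X=\Omega_{M,\ell}$ with $M=2\lfloor m/2\rfloor$ and $\ell=2\lfloor d/\log m\rfloor$. Each ball is a cylinder whose diameter is at most the radius. Fixing $\ell/2$ more digits splits it into $M^{\ell/2}\le2^d$ cylinders of half that diameter, so the dimension is at most $d$.

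Distinct nonzero distances differ by a factor of at least $2^{1/d}>1+1/(2d)$. An $\epsilon$-equilateral set is therefore exactly equilateral, and has at most $M$ points.

*Case $m>2^d$.* Let $q=\min(\lfloor\sqrt m\rfloor,2^d-1)\ge2$, so that $q^2\le m\le(q+1)^2$. Let $Z$ consist of $q$ stars, each with one hub and $q$ tips. A hub is at distance $1/2$ from its own tips, and all other nonzero distances are 1. Take $\mathcal X=Z^{\mathbb N}$ with
$$\rho(x,y)=\sup_j4^{-(j-1)}\rho_Z(x_j,y_j).$$
The supremum is attained at the first differing digit. To bound the dimension, it suffices to consider balls of radius $u<2$. One of the following holds for some $j\ge0$.

- $4^{-j}\le u<2\cdot4^{-j}$. The ball is a cylinder of depth $j$. It is covered by $q$ balls of radius $4^{-j}/2$, whose centers have a hub as digit $j+1$.
- $4^{-j}/2\le u<4^{-j}$. The ball is a union of at most $q+1$ cylinders of depth $j+1$, each of diameter $4^{-j}/4\le u/2$.

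Since $q+1\le2^d$, the dimension is at most $d$.

Nonzero distances are powers of 2, so an $\epsilon$-equilateral set is exactly equilateral. Its common distance determines the digit at which all its pairs first differ. The set is thus a scaled copy of an equilateral subset of $Z$, and has at most $q^2\le m$ points.

Finally, the sequences over a fixed set of $M=2\lfloor q^2/2\rfloor$ tips form a copy of $\Omega_{M,1}$. Here $M\ge q^2-1\ge m/4$ and $1\ge d/\log m$. $\square$

*Proof of Theorem 2.* Let $X=(\xi_1,\xi_2,\dots)\in\Omega_{M,\ell}$ have independent uniform digits. Let $\chi:\{1,\dots,M\}\to\{\pm1\}$ have mean zero, and put
$$f(x)=\frac38\sum_{i\ge0}4^{-i}\chi(x_{i\ell+1}).$$
Then $|f|\le1/2$. Suppose $x,y$ first differ at digit $j$, and let $i$ be least with $i\ell+1\ge j$. Then $|f(x)-f(y)|\le4^{-i}\le\rho(x,y)$. Extend $f$ to $\mathcal X$ by McShane's formula, and truncate it to $[-\frac12,\frac12]$.

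We treat any training data as part of the procedure's randomness, which is independent of $X$. A *probe* is a point whose distance to $X$ is requested. The answer reveals only the first digit at which the two differ. Let $i\ge1$ be the largest integer with $16^{-i}\ge32\alpha$, and put $J=i\ell$. Let $\mathcal E$ be the event that some probe agrees with $X$ in the first $J$ digits.

*The event $\mathcal E$ is likely.* Until such a probe occurs, the run is determined by $\xi_1,\dots,\xi_J$ and the procedure's randomness. These variables therefore determine whether $\mathcal E$ holds, and they determine the output when it fails. Conditionally on them, $f(X)$ has variance at least $\frac9{64}16^{-i}$. So $\alpha\ge\frac9{64}16^{-i}\,\mathbb P(\mathcal E^c)$, which gives $\mathbb P(\mathcal E)\ge3/4$.

*The event $\mathcal E$ is expensive.* Fix $j\le J$, the digits $\xi_1,\dots,\xi_{j-1}$, and the procedure's randomness. Simulate a run in which every probe agreeing with these $j-1$ digits is told that it first differs at digit $j$, and all other probes are answered correctly. List the $j$-th digits of the agreeing probes in order of first appearance, stopping if all $M$ values appear. Append any missing values in increasing order.

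Let $U_j$ be the number of values preceding $\xi_j$ in this list. The list does not depend on $\xi_j$ or later digits. Hence $U_1,\dots,U_J$ are independent and uniform on $\{0,\dots,M-1\}$.

The real run coincides with the simulation up to its first probe that agrees with $X$ in the first $j$ digits. On $\mathcal E$ such a probe exists, so at least $U_j$ probes first differ from $X$ at digit $j$. Thus on $\mathcal E$ there are at least $\sum_jU_j$ probes in total.

By symmetry, $\sum_jU_j\ge J(M-1)/2$ with probability at least $1/2$. With probability at least $1/4$, this inequality and $\mathcal E$ both hold. The expected number of probes is therefore at least
$$\frac{i\ell(M-1)}8\ge c\,\frac m{\log m}\,d\log\frac1\alpha.\qquad\square$$
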